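# Constraint Scaling in Scenario-Based Design Without Regular Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint scaling tightens the sampled constraints of a scenario program by a factor $s>1$. For bilinear constraints, it lowers the sample size needed for a small violation level $\varepsilon$ from $\varepsilon^{-1}$ to about $\varepsilon^{-1/s^\alpha}$, provided that the negative log-density of the uncertainty is regularly varying with index $\alpha$. We determine what remains if the uncertainty only obeys a tail *bound* of index $\alpha$, for instance if it is sub-Gaussian. We assume a balance condition, which holds for two-sided constraints, symmetric distributions and nonnegative data, and we show that it cannot be omitted. Then, for $\gamma>1$, $O(\varepsilon^{-1/\gamma})$ samples suffice at all levels outside a set of upper density at most $\log\gamma/(\alpha\log\rho)$ on the scale $\log\log(1/\varepsilon)$. Here $\rho\in(1,s]$ is a geometric constant that depends only on $s$ and on the dimension $d$ of the uncertainty. The bound is sharp, so $\rho^\alpha$ replaces $s^\alpha$ as the worst-case critical exponent. For fixed $s$ and $\alpha$, this exponent exceeds one by $e^{-\Theta(d)}$. For independent symmetric components, the excess is of exact order $d^{-\lceil 1/(s-1)\rceil}$.

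## I. Introduction

A chance constraint asks a design to meet its specifications except with a small probability $\varepsilon$. The scenario approach [3], [4], [5] replaces it by finitely many sampled constraints. This preserves convexity and works for every distribution, but the number of samples is proportional to $1/\varepsilon$, which is costly in safety-critical design.

Choi, Deo, Lagoa and Subramanyam [1] proposed a simple remedy for bilinear constraints: divide the right-hand side of each sampled constraint by $s>1$. They showed that order $\varepsilon^{-1/s^\alpha}$ samples then reach the target level on the logarithmic scale. Their hypothesis is that the negative log-density is multivariate regularly varying with index $\alpha$. It forces the tail to look the same at all large scales, so that a scaled sample imitates the rare events that have not been observed.

Disturbance models in control often supply only an upper bound on the tail, such as sub-Gaussianity. Rare operating modes may then appear at unrelated magnitudes and in unrelated directions. This raises a question. *Does the saving come from the lightness of the tail, or from its regularity?*

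We show that lightness alone gives a polynomial saving at many levels, under a balance condition between upward and downward deviations. Regularity accounts for two further features: that the saving occurs at every small level, and that it does not depend on the dimension. Specifically:

- Under a tail bound and the balance condition, $s$ is replaced by an *effective scaling factor* $\rho_d(s)$. We find the exact worst-case density of levels at which $\varepsilon^{-1/\gamma}$ samples are insufficient (Theorems 1 and 2).
- The factor $\rho_d(s)$ is within an absolute constant factor of $s^{1/d}$. Its logarithm is of order $(s-1)^{(d+1)/2}$ as $s\downarrow1$, and decays exponentially in $d$ for fixed $s$ (Theorem 3).
- For independent symmetric components, the loss is polynomial in $d$. Its degree changes at $s=2,\frac32,\frac43,\ldots$ (Theorem 4).
- If the constraints are two-sided and the design is updated after each observation, then only $O(\log\log H)$ violations occur in $H$ steps, even for dependent observations. We find the sharp constant (Theorem 5).

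Scaling in the scenario approach goes back to Nemirovski and Shapiro [6], whose guarantees require a majorizing distribution with a concentration property. The closest work to ours is the sequel [2] to [1]. It proves exact feasibility at all sufficiently small levels and treats nonlinear constraints, but it retains regular variation. So do the scaling laws in [7], [8]. Lauer [9] studies additive margins, and Hayakawa, Lyons and Oberhauser [10] study dilated convex hulls of samples. These two works need no regular variation, but their sample sizes grow at least as $1/\varepsilon$. We are not aware of an earlier polynomial saving for constraint scaling under a tail bound in place of regular variation.

Several ideas in our proofs have precedents. In dimension one, Theorem 1 is a relative of classical growth lemmas with exceptional sets of small logarithmic density [11]. The sequences that define $\rho_d(s)$ resemble those behind the eluder dimension [12] and online coresets [13], where volume potentials are standard. Pairing a cap of a convex body with a cap of its polar is an idea from polytope approximation [14].

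Section II gives the problem and the assumptions, Section III states the results, and Section IV evaluates the bounds. All proofs are in the Appendix.

*Notation.* Logarithms are natural unless a base is shown. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e_i$ for the coordinate vectors, and $|K|$ for the Lebesgue measure of a set $K$. The polar of $K$ is $K^\circ=\{y:y^\top v\le1\text{ for all }v\in K\}$.

## II. Problem Description and Background

Let $X\subset\mathbb R^n$ be compact and convex, let $c:\mathbb R^n\to\mathbb R$ be convex, and let $\xi$ be a random vector in $\mathbb R^d$. Given $A^{(1)},\ldots,A^{(m)}\in\mathbb R^{n\times d}$, define for $x\in\mathbb R^n$
$$
g(x,\xi)=\max_{i\le m}x^\top A^{(i)}\xi,\qquad V(x)=\mathbb P\big(g(x,\xi)>1\big).
$$
As in [1], the design problem is
$$
\min_{x\in X}\ c(x)\quad\text{s.t.}\quad V(x)\le\varepsilon. \tag{CCP}
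$$
Throughout, $s>1$, $\alpha>0$ and $\beta\in(0,1)$ are fixed.

**Assumption 1 (Tail bound).** For every $\alpha'\in(0,\alpha)$, we have $\mathbb P(\|\xi\|\ge u)\le\exp(-u^{\alpha'})$ for all sufficiently large $u$.

This holds with $\alpha=2$ for every sub-Gaussian vector and with $\alpha=1$ for every sub-exponential vector. It also follows from the regular variation hypothesis of [2, Sec. 2.2]. No density is required.

**Assumption 2 (Balance).** There is a constant $b\ge0$ such that $V(-sx)\le b\,V(sx)$ for all $x\in X$.

Assumption 2 holds with $b=1$ in each of the following cases:

- The constraints are *two-sided*, that is, the family $\{A^{(i)}\}$ is closed under negation.
- The vectors $\xi$ and $-\xi$ have the same distribution.
- The decisions, the matrices and $\xi$ are entrywise nonnegative, as in [7].

### A. Overview of the Scaled Scenario Approach

Given independent samples $\xi^{(1)},\ldots,\xi^{(N)}$, the method of [1] solves
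$$
\min_{x\in X}\ c(x)\quad\text{s.t.}\quad g(x,\xi^{(j)})\le 1/s,\quad j=1,\ldots,N. \tag{SSP}
$$
Let $\hat x$ be its optimal solution of least norm. For an exponent $\gamma>1$, we consider the sample size
$$
N_\gamma(\varepsilon)=\left\lceil 2\varepsilon^{-1/\gamma}\left(\log\frac1\beta+n\right)\right\rceil. \tag{1}
$$
The prescription of [1] is $\gamma=s^\alpha$. We use the classical scenario theorem [4], [5] in the following form. If $N\ge N_\gamma(\varepsilon)$, then with probability at least $1-\beta$, either (SSP) is infeasible or $V(s\hat x)\le\varepsilon^{1/\gamma}$.

Call a level $\varepsilon$ *$\gamma$-scalable* if
$$
V(sx)\le\varepsilon^{1/\gamma}\ \Longrightarrow\ V(x)\le\varepsilon\qquad\text{for all }x\in X. \tag{2}
$$
At such a level, $N_\gamma(\varepsilon)$ scaled samples give the usual feasibility guarantee for (CCP). The remaining levels form the exceptional set
$$
\mathcal E_\gamma=(0,1)\cap\bigcup_{x\in X}\big[V(sx)^\gamma,\,V(x)\big).
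$$
It is a union of nondegenerate intervals, and hence a Borel set.

Replacing $\varepsilon$ by a power of itself is a translation of $\log\log(1/\varepsilon)$. We therefore measure a set $\mathcal E$ of levels by its upper density on that scale,
$$
\overline{\operatorname{dens}}(\mathcal E)=\limsup_{T\to\infty}\frac1T\Big|\big\{\ell\in[0,T]:\exp(-e^\ell)\in\mathcal E\big\}\Big|.
$$
If the limit exists, we call it the density.

## III. Main Results: The Effective Scaling Factor

Scaling fails when an unobserved scenario exceeds all observed ones by more than a factor $s$ in some direction. The following notion describes repeated failures of this kind.

An *$s$-chain* in $\mathbb R^k$, of length $L\ge1$ and radius $R$, is a sequence of pairs $(y_j,z_j)_{j=1}^L$ of vectors in $\mathbb R^k$ such that
$$
\|y_j\|\le1,\qquad \|z_j\|\le R,\qquad y_j^\top z_j>s,\qquad |y_l^\top z_j|\le1\ \ \text{for } l>j. \tag{3}
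$$
The *effective scaling factor* is
$$
\rho_k(s)=\inf\big\{R^{1/L}:\text{ an $s$-chain of length $L$ and radius $R$ exists in }\mathbb R^k\big\}.
$$
It is nonincreasing in $k$, and Theorem 3 shows that $1<\rho_k(s)\le s$.

**Theorem 1 (Savings under a tail bound).** *Let Assumptions 1 and 2 hold, and let $k=\min\{n,d\}$. For every $\gamma>1$,*
$$
\overline{\operatorname{dens}}(\mathcal E_\gamma)\le\frac{\log\gamma}{\alpha\log\rho_k(s)}. \tag{4}
$$
*For every $\varepsilon\notin\mathcal E_\gamma$ and $N\ge N_\gamma(\varepsilon)$, with probability at least $1-\beta$, either (SSP) is infeasible or $V(\hat x)\le\varepsilon$.*

Thus every exponent $\gamma<\rho_k(s)^\alpha$ works on a positive fraction of levels, and this fraction tends to one as $\gamma\downarrow1$. The bound does not involve the number $m$ of constraints. The next result shows that it is optimal, and that the algorithm itself fails at the exceptional levels.

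**Theorem 2 (Sharpness).** *Let $d\ge1$ and $\sigma>\rho_d(s)$. There is an instance with $n\ge d$, a linear cost, two-sided constraints and a symmetric density on $\mathbb R^d$ satisfying Assumption 1, with the following property. For every $\gamma>1$, there is a set $\mathcal E$ of density at least $\min\{1,\log\gamma/(\alpha\log\sigma)\}$ such that, with $N=N_\gamma(\varepsilon)$,*
$$
\mathbb P\big(V(\hat x)>\varepsilon\big)\to1\qquad\text{as }\varepsilon\to0\text{ in }\mathcal E.
$$
*If $\gamma\ge\sigma^\alpha$, then $\mathcal E$ contains all sufficiently small levels.*

So $\rho_d(s)^\alpha$ is the critical exponent for problems with $d$ uncertain parameters under Assumptions 1 and 2. Below it, every instance has arbitrarily small scalable levels. Above it, some instance fails at every small level.

Theorem 1 does not identify the scalable levels, so it is not a certificate for one prescribed $\varepsilon$. By Theorem 2, no $\gamma>1$ admits a guarantee for all small $\varepsilon$ under these assumptions.

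We have no closed form for $\rho_k(s)$ when $k\ge2$, but the following bounds determine its behavior.

**Theorem 3 (Size of the effective factor).** *For all $k\ge1$ and $s>1$,*
$$
\big(1-(1-1/s)^k\big)^{-1/k}\ \le\ \rho_k(s)\ \le\ s^{\min\{1/k,\ (1-s^{-2})^{(k-1)/2}\}}. \tag{5}
$$
*Moreover, there is an absolute constant $c_0>0$ such that, for $1<s\le2$,*
$$
c_0^k\,(s-1)^{(k+1)/2}\ \le\ \log\rho_k(s)\ \le\ 2^{(k-1)/2}(s-1)^{(k+1)/2}. \tag{6}
$$

For $k=1$, (5) gives $\rho_1(s)=s$, so the critical exponent is the exponent $s^\alpha$ of [1]. In general, Bernoulli's inequality gives
$$
0.69\,s^{1/k}\le(s/k)^{1/k}\le\rho_k(s)\le s^{1/k}.
$$
Finally, $\log\rho_k(s)$ lies between $(1-1/s)^k/k$ and $(1-s^{-2})^{(k-1)/2}\log s$. It is therefore exponentially small in $k$ for fixed $s$.

Independence makes the loss much milder.

**Theorem 4 (Independent components).** *Let $\kappa=\lceil1/(s-1)\rceil$. There are constants $C_1,C_2$, depending only on $s$ and $\alpha$, such that the following hold for all integers $p\ge1$ and all $\gamma>1$, with $\eta=1-1/\gamma$.*

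*(i) Suppose that $\xi$ satisfies Assumption 1 and has independent symmetric components with at most $p$ distinct distributions. Then*
$$
\overline{\operatorname{dens}}(\mathcal E_\gamma)\le C_1\,p\,\eta^{1/\kappa}.
$$

*(ii) If $p\,\eta^{1/\kappa}\ge C_2$, there is such a vector with $d=p$, and a problem with a linear cost and two-sided constraints, for which $N=N_\gamma(\varepsilon)$ gives $\mathbb P(V(\hat x)>\varepsilon)\to1$ as $\varepsilon\to0$.*

Taking $p=d$, the critical exponent for independent symmetric components is $1+\Theta(d^{-\kappa})$ as $d\to\infty$. The excess is of order $1/d$ for $s\ge2$, of order $1/d^2$ for $\frac32\le s<2$, and so on. Taking $p=1$, independent and identically distributed symmetric disturbances admit an exponent $\gamma>1$ that works at most levels and does not depend on their number.

For sequential operation, the same geometry gives a statement with no exceptional set.

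**Theorem 5 (Violations in sequential operation).** *Let the constraints be two-sided, let Assumption 1 hold, and let $k=\min\{n,d\}$. Let $\xi^{(1)},\xi^{(2)},\ldots$ each have the distribution of $\xi$, with arbitrary dependence. Whenever (SSP) is feasible for the first $N$ samples, let $x_N$ be any feasible point. Let $F_H$ count the indices $N<H$ with $g(x_N,\xi^{(N+1)})>1$. Then, almost surely,*
$$
\limsup_{H\to\infty}\frac{F_H}{\log\log H}\le\frac1{\alpha\log\rho_k(s)}.
$$
*For the instance of Theorem 2, with independent samples and optimal $x_N$, the lower limit is almost surely at least $1/(\alpha\log\sigma)$.*

For comparison, consider maximizing $x\in[0,1]$ subject to $|x\xi|\le1$, with independent scalar Gaussian samples and no scaling. Every new record of $|\xi|$ above one is a violation, so $F_H$ grows as $\log H$.

Lastly, some form of balance is necessary.

**Proposition 1.** *There is an instance with $n=d=2$ and $m=1$ that satisfies Assumption 1 and is feasible at every level, but for which $V(\hat x)\ge N^{-1-o(1)}$ almost surely, for every $s>1$. Hence, for every $\gamma>1$, the choice $N=N_\gamma(\varepsilon)$ gives $\mathbb P(V(\hat x)>\varepsilon)\to1$ as $\varepsilon\to0$.*

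## IV. Numerical Illustration

Table I evaluates the bounds for sub-Gaussian uncertainty. The lower bounds, and the upper bounds for $s=10$, come from (5). The upper bounds for $s=1.2$ come from inequality (10) in the Appendix, applied to the root systems $H_2,H_3,H_4$. These give $5$, $15$ and $60$ lines with mutual angles of at least $36^\circ$, and $\cos36^\circ<1/1.2$.

**Table I.** The critical exponent $\rho_d(s)^2$ for $\alpha=2$.

| | $s=1.2$ | $s=10$ |
|---|---|---|
| Regular variation [1], any $d$ | $1.44$ | $100$ |
| Tail bound, $d=1$ | $1.44$ | $100$ |
| Tail bound, $d=2$ | $[1.028,\ 1.076]$ | $[5.26,\ 10]$ |
| Tail bound, $d=3$ | $[1.003,\ 1.025]$ | $[2.38,\ 4.65]$ |
| Tail bound, $d=4$ | $[1.0003,\ 1.0061]$ | $[1.70,\ 3.17]$ |

The experiments in [1] use four Gaussian parameters and factors up to $s=1.2$. For the worst sub-Gaussian problem with four parameters, that factor gives an exponent of at most $1.0061$ instead of $1.44$. Large savings from modest scaling factors thus rest mainly on the regularity of the tail.

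## Appendix

We write $t=\log(1/\varepsilon)$, so that $N_\gamma(\varepsilon)=O(e^{t/\gamma})$. The upper bounds in Theorems 1 and 5 rest on the following lemma. They also use $\rho_k(s)>1$, which is proved independently in Theorem 3.

**Lemma 1.** *Let $r=\max_{x\in X}\|x\|$, $a=\max_i\|A^{(i)}\|$ and $k=\min\{n,d\}$. Suppose that $x_1,\ldots,x_L\in X$ and $\zeta_1,\ldots,\zeta_L\in\mathbb R^d$, with $L\ge1$, satisfy*
$$
\|\zeta_j\|\le u,\qquad g(x_j,\zeta_j)>1,\qquad \max_i|x_l^\top A^{(i)}\zeta_j|\le1/s\ \ \text{for }l>j.
$$
*Then $\rho_k(s)^L\le srau$.*

*Proof.* Choose $i_j$ with $x_j^\top A^{(i_j)}\zeta_j>1$. In particular, $r,a>0$. Both sequences of pairs
$$
\big(x_j/r,\ srA^{(i_j)}\zeta_j\big)\qquad\text{and}\qquad\big((A^{(i_j)})^\top x_j/(ra),\ sra\,\zeta_j\big)
$$
satisfy (3) with $R=srau$. The first lies in $\mathbb R^n$ and the second in $\mathbb R^d$. ∎

The lower bounds use one family of problems. The *box problem* of vectors $v_1,\ldots,v_n\in\mathbb R^d$ has $X=[0,1]^n$, cost $c(x)=-\sum_ix_i$, and matrices $\pm e_iv_i^\top$. Its constraints are $|x_iv_i^\top\xi|\le1$ for all $i$. Its scaled sampled problem has the unique solution
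$$
\hat x_i=\min\Big\{1,\ \frac1{s\max_{j\le N}|v_i^\top\xi^{(j)}|}\Big\},\qquad\text{where }1/0=\infty. \tag{7}
$$

### Proof of Theorem 1

The last assertion follows from (2) and the scenario theorem. It remains to prove (4).

By Assumption 1, we can choose $u_T$ such that
$$
\mathbb P(\|\xi\|>u_T)\le\tfrac12\exp(-e^T),\qquad \log u_T=T/\alpha+o(T).
$$
Put $b_0=\log(4(1+b))$. Suppose that $1\le t_1<\cdots<t_L\le e^T$ satisfy
$$
e^{-t_j}\in\mathcal E_\gamma,\qquad t_{j+1}\ge\gamma(t_j+b_0). \tag{8}
$$
Choose $x_j\in X$ with $V(sx_j)\le e^{-t_j/\gamma}$ and $V(x_j)>e^{-t_j}$. Let
$$
G_l=\{\zeta:\max_i|x_l^\top A^{(i)}\zeta|>1/s\}.
$$
For $l\ge2$, Assumption 2 and (8) give
$$
\mathbb P(\xi\in G_l)\le V(sx_l)+V(-sx_l)\le(1+b)e^{-t_l/\gamma}\le\tfrac14e^{-t_{l-1}}.
$$
Since $t_{l+1}\ge t_l+\log4$, it follows that
$$
\sum_{l>j}\mathbb P(\xi\in G_l)+\mathbb P(\|\xi\|>u_T)\le\big(\tfrac13+\tfrac12\big)e^{-t_j}<V(x_j).
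$$
Hence there is a point $\zeta_j$ with $g(x_j,\zeta_j)>1$ and $\|\zeta_j\|\le u_T$ that lies in no $G_l$ with $l>j$. By Lemma 1,
$$
L\le L_T:=\frac{\log(srau_T)}{\log\rho_k(s)}=\frac{T+o(T)}{\alpha\log\rho_k(s)}.
$$

Fix $\gamma'>\gamma$ and put $h=\log\gamma'$. Choose $\ell_0\ge0$ such that $\gamma't\ge\gamma(t+b_0)$ for $t\ge e^{\ell_0}$. For large $T$, let
$$
S=\{\ell\in[\ell_0,T]:\exp(-e^\ell)\in\mathcal E_\gamma\}.
$$
Any points of $S$ with gaps of at least $h$ give, through $t=e^\ell$, a sequence satisfying (8). Therefore
$$
|S|=\int_0^h\#\big(S\cap(v+h\mathbb Z)\big)\,dv\le hL_T.
$$
Divide by $T$, let $T\to\infty$, and then let $\gamma'\downarrow\gamma$. ∎

### Proof of Theorem 2

*The chain.* Take an $s$-chain in $\mathbb R^d$ with $\varrho:=R^{1/L}<\sigma$. Note that $R>s$, so $\varrho>1$. Extend the chain to all $j\ge1$ by
$$
(y_{j+L},z_{j+L})=(y_j/R,\ Rz_j).
$$
Then $\|y_j\|\le1$, $\|z_j\|\le R\varrho^j$ and $y_j^\top z_j>s$ for all $j$. Also, $|y_l^\top z_j|\le1$ whenever $l>j$. Within one period this follows from (3), and across periods it follows from the Cauchy–Schwarz inequality. Treating several periods as one leaves $\varrho$ unchanged, so we may assume $L\ge d$.

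The products $y_j^\top z_j$ take finitely many values. We can thus fix $\delta>0$ with $y_j^\top z_j-\delta>s(1+\delta)$ for all $j$.

*The instance.* Put $\tau_j=\varrho^{\alpha j}$, and draw a label $J\ge1$ with $\mathbb P(J=j)$ proportional to $e^{-\tau_j}$. The gaps $\tau_{j+1}-\tau_j$ are positive and increasing, so $\mathbb P(J\ge j)=O(e^{-\tau_j})$. Let
$$
\xi=\pm z_J+\omega,
$$
where the sign is uniform, $\omega$ is uniform in the ball of radius $\delta$, and all three are independent. Then $\xi$ has a symmetric density. Moreover,
$$
\mathbb P(\|\xi\|\ge u)=O\big(\exp(-((u-\delta)/R)^\alpha)\big),
$$
so Assumption 1 holds. We use the box problem of $y_1,\ldots,y_L$.

*Failure.* Suppose that all samples have labels smaller than $j$. Write $j=i+\nu L$ with $1\le i\le L$, so that $y_i=R^\nu y_j$. Every sample has inner product at most $1+\delta$ in absolute value with $y_j$. By (7), $\hat x_i\ge R^{-\nu}/(s(1+\delta))$. Every realization $\xi$ with label $j$ therefore satisfies
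$$
|\hat x_iy_i^\top\xi|\ge\frac{y_j^\top z_j-\delta}{s(1+\delta)}>1. \tag{9}
$$
Thus $V(\hat x)\ge\mathbb P(J=j)$.

Let $\mathcal E$ consist of the levels for which
$$
\tau_j+\sqrt{\tau_j}\ \le\ t\ \le\ \gamma\big(\tau_j-\sqrt{\tau_j}\big)\qquad\text{for some }j.
$$
For large $j$, the left inequality gives $\mathbb P(J=j)>\varepsilon$. The right inequality shows that a label of at least $j$ is sampled with probability $O(e^{t/\gamma-\tau_j})=O(e^{-\sqrt{\tau_j}})$. So the failure probability tends to one along $\mathcal E$.

On the scale $\ell=\log t$, the $j$th interval starts at $j\alpha\log\varrho+o(1)$ and has length $\log\gamma-o(1)$. Hence $\mathcal E$ has density $\min\{1,\log\gamma/(\alpha\log\varrho)\}$. If $\gamma\ge\sigma^\alpha>\varrho^\alpha$, consecutive intervals eventually overlap. ∎

### Proof of Theorem 3

*Upper bounds.* Suppose that unit vectors $v_1,\ldots,v_L\in\mathbb R^k$ satisfy $|v_i^\top v_j|<1/s$ for $i\ne j$. Then $(v_j,Rv_j)_j$ is an $s$-chain for every $R>s$ sufficiently close to $s$. Hence
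$$
\rho_k(s)\le s^{1/L}. \tag{10}
$$
An orthonormal basis gives $L=k$.

For $k\ge2$, take a maximal family of such vectors. Every unit vector $v$ then has $|v_j^\top v|\ge1/s$ for some $j$. If $v$ is uniform on the sphere, then $1-(v_j^\top v)^2$ has density proportional to $w^{(k-3)/2}(1-w)^{-1/2}$ on $(0,1)$. The second factor is increasing, so the distribution function is at most $w^{(k-1)/2}$. A union bound gives $L(1-s^{-2})^{(k-1)/2}\ge1$, which proves the upper bound in (5). The upper bound in (6) follows from $\log s\le s-1$ and $1-s^{-2}\le2(s-1)$.

*Lower bound in (5).* Given an $s$-chain, let $B$ be the unit ball and put
$$
K_j=\operatorname{conv}\big(B\cup\{\pm z_1,\ldots,\pm z_j\}\big).
$$
Then $K_0=B$, $K_L\subseteq RB$, and $|y_j^\top v|\le1$ for $v\in K_{j-1}$.

The set $K_j^+=K_j\cap\{v:y_j^\top v\ge0\}$ has half the volume of $K_j$. Its homothetic copy $z_j/s+(1-1/s)K_j^+$ lies in $K_j\cap\{v:y_j^\top v>1\}$. This copy and its negative are disjoint, and both miss $K_{j-1}$. Thus
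$$
|K_{j-1}|\le\big(1-(1-1/s)^k\big)|K_j|.
$$
Multiply over $j$ and use $|K_L|\le R^k|K_0|$.

*Lower bound in (6).* The case $k=1$ follows from $\rho_1(s)=s$. Let $k\ge2$ and $\delta=s-1\le1$. Write $\omega_k$ for the volume of the unit ball in $\mathbb R^k$. We use two classical inequalities [15], [16]:

- (Blaschke–Santaló) Every origin-symmetric convex body $K\subset\mathbb R^k$ satisfies $|K||K^\circ|\le\omega_k^2$.
- (Bourgain–Milman) There is an absolute $c_1>0$ such that every convex body $S\subset\mathbb R^{k-1}$ with the origin in its interior satisfies $|S||S^\circ|\ge c_1^{k-1}\omega_{k-1}^2$.

Fix $j$, and put $K=K_{j-1}$ and $K'=K_j$. Define
$$
\Delta=\frac{|K'\setminus K|}{|K|},\qquad \Delta^\circ=\frac{|K^\circ\setminus (K')^\circ|}{|K^\circ|}.
$$
Both ratios are invariant under invertible linear maps. Since $z_j\notin sK$, the segment $[0,z_j]\subset K'$ meets the boundary of $sK$ at a point $z$. Using a supporting hyperplane of $K$ at $z/s$, choose linear coordinates in which $z=se_k$ and $K\subseteq\{v:|v_k|\le1\}$. Write $v=(v',v_k)$ and set
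$$
S=\{v'/(s-v_k):v\in K\}\subset\mathbb R^{k-1}.
$$
This perspective image of $K$ is a convex body with the origin in its interior.

For $w\in S$ and $0\le h<\delta$, the point $(hw,s-h)$ lies on a segment from $z$ to a point of $K$. Its last coordinate exceeds one, so it belongs to $K'\setminus K$. Hence
$$
|K'\setminus K|\ge\delta^k|S|/k.
$$

For $y\in S^\circ$, we have $y^\top v'+v_k\le s$ on $K$, so $(y,1)/s\in K^\circ$. Also, $e_k\in K^\circ$. The cone with apex $e_k$ and base $(S^\circ\times\{1\})/s$ therefore lies in $K^\circ$. Its points off the base have inner product greater than one with $z$, so they lie outside $(K')^\circ$. Hence
$$
|K^\circ\setminus(K')^\circ|\ge\delta s^{-k}|S^\circ|/k.
$$

Multiply these estimates, apply the two classical inequalities, and use $\omega_k\le2\omega_{k-1}$ and $s\le2$. For an absolute $c_2\in(0,1)$, this gives
$$
\sqrt{\Delta\Delta^\circ}\ge c_2^k\,\delta^{(k+1)/2}.
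$$
At each step, the ratio $|K_j|/|K_j^\circ|$ is multiplied by
$$
\frac{1+\Delta}{1-\Delta^\circ}\ge1+\sqrt{\Delta\Delta^\circ}.
$$
The ratio starts at one and ends at most at $R^{2k}$. Therefore
$$
\frac{\log R}{L}\ge\frac1{2k}\log\big(1+c_2^k\delta^{(k+1)/2}\big)\ge\frac{c_2^k\,\delta^{(k+1)/2}}{4k},
$$
which proves (6) with $c_0=c_2/4$. ∎

### Proof of Theorem 4(i)

By taking $C_1\ge4$, we may assume $\eta\le1/4$. Discard any components that vanish almost surely. For $u\ge0$ and $z\in\mathbb R^d_+$, define
$$
q_i(u)=-\log\mathbb P(|\xi_i|\ge u),\qquad Q(z)=\sum_iq_i(z_i),\qquad r_i(\tau)=\sup\{u:q_i(u)\le\tau\}.
$$
Each $q_i$ is nondecreasing with $q_i(0)=0$, and $0<r_i(\tau)<\infty$ for large $\tau$. Assumption 1 gives
$$
\log r_i(e^l)\le l/\alpha+o(l). \tag{11}
$$

*Step 1: a witness scenario.* Let $t$ be large, with $e^{-t}\in\mathcal E_\gamma$. Take a decision $x$ for which (2) fails. By a union bound, one of the vectors $\theta=(A^{(i)})^\top x$ satisfies
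$$
\mathbb P(\theta^\top\xi>1)>e^{-t}/m,\qquad \mathbb P(\theta^\top\xi>1/s)\le e^{-(1-\eta)t}.
$$
By independence and symmetry, we may replace the entries of $\theta$ by their absolute values.

The variables $q_i(|\xi_i|)$ are independent, and each is stochastically dominated by a standard exponential variable. For large $t$, their sum thus exceeds $(1+\eta)t$ with probability less than $e^{-t}/m$. So there is $z\in\mathbb R^d_+$ with
$$
\theta^\top z>1,\qquad Q(z)\le(1+\eta)t.
$$

Suppose that $z'\in\mathbb R^d_+$ satisfies $\theta^\top z'\ge\theta^\top z/s$. The event $\{\xi_i\ge z_i'\text{ for all }i\}$ has probability at least $2^{-d}e^{-Q(z')}$, and it implies $\theta^\top\xi>1/s$. Hence $Q(z')\ge(1-\eta)t-d\log2$. Let $l=\lfloor\log t\rfloor$ and $w=3\eta e^{l+1}$. For large $t$, we obtain
$$
\theta^\top z'\ge\theta^\top z/s\quad\Longrightarrow\quad Q(z')>(1-2\eta)t>Q(z)-w. \tag{12}
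$$
Taking $z'=z$ shows that $|Q(z)-t|<w$.

*Step 2: at most $\kappa$ components matter.* Call an index set $I$ *heavy* if its weight $\sum_{i\in I}q_i(z_i)$ is at least $w$. Setting the entries in a heavy set to zero lowers $Q$ by at least $w$. By (12),
$$
\sum_{i\in I}\theta_iz_i>(1-1/s)\,\theta^\top z. \tag{13}
$$
The number of pairwise disjoint heavy sets is therefore less than $s/(s-1)\le\kappa+1$.

In particular, at most $\kappa$ single indices are heavy. The other indices can be grouped greedily into heavy sets of weight less than $2w$, with a remainder of weight less than $w$. Their total weight is thus less than $(2\kappa+1)w$.

*Step 3: the heavy weights lie near a short list.* Let $i$ be a heavy index. By (13), the point $z'=z_ie_i/(s-1)$ satisfies the hypothesis of (12). So $q_i(z_i/(s-1))>t/2>e^{l-1}$. Also, $q_i(z_i)\le Q(z)\le e^{l+2}$. Consequently,
$$
(s-1)\,r_i(e^{l-1})\le z_i\le r_i(e^{l+2}). \tag{14}
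$$
Next, apply (12) to the point obtained from $z$ by dividing its $i$th entry by $s$. This gives $q_i(z_i/s)>q_i(z_i)-w$. For $j=\lfloor\log_sz_i\rfloor$, we have $z_i/s<s^j\le z_i$, and hence
$$
|q_i(z_i)-q_i(s^j)|<w.
$$
By (14), the number of possible integers $j$ is at most
$$
2+|\log_s(s-1)|+\log_s\frac{r_i(e^{l+2})}{r_i(e^{l-1})}.
$$
Let $M_l$ be the sum of these bounds over one representative $i$ of each distinct distribution. The possible values $q_i(s^j)$ form a list of at most $M_l$ numbers. The list depends on $t$ only through $l$.

*Step 4: counting.* By Steps 1–3, $t$ is within $(3\kappa+2)w$ of a sum of at most $\kappa$ numbers from this list. There are at most $(M_l+1)^\kappa$ such sums. Let $\mu_l$ be the measure of the exceptional values of $\log t$ in $[l,l+1)$. Then, for large $l$,
$$
\mu_l\le 6e(3\kappa+2)\,\eta\,(M_l+1)^\kappa.
$$
Since $\mu_l\le1$, we have $\mu_l\le\mu_l^{1/\kappa}$, and so
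$$
\mu_l\le\big(6e(3\kappa+2)\eta\big)^{1/\kappa}(M_l+1).
$$
The logarithms in $M_l$ telescope. By (11), the upper limit of the averages of $M_l$ is at most
$$
p\Big(2+|\log_s(s-1)|+\frac3{\alpha\log s}\Big).
$$
Averaging the bound on $\mu_l$ over $l$ proves (i). ∎

### Proof of Theorem 4(ii)

Since $(\kappa-1)(s-1)<1$, we can fix $h\ge2\kappa$, depending only on $s$ and $\alpha$, such that
$$
s\big(\kappa-1+h^{-2/\alpha}\big)<\kappa. \tag{15}
$$
Set $C_2=4\kappa(3h)^{1/\kappa}$ and $M=\lfloor p/(2\kappa)\rfloor$. The hypothesis implies $p>4\kappa$. Hence $M\ge\max\{2,p/(4\kappa)\}$ and $\eta\ge3hM^{-\kappa}$.

*The instance.* Use $2\kappa M\le p$ independent symmetric components, indexed by
$$
(f,r,j)\in\{0,1\}\times\{1,\ldots,\kappa\}\times\{0,\ldots,M-1\}.
$$
For each integer $l\ge1$ with $l\equiv f\pmod2$, component $(f,r,j)$ has absolute value $a_l=h^{l/\alpha}$ with probability
$$
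\exp\big(-h^l(1+\kappa h\,jM^{-r})\big).
$$
These probabilities sum to less than one, and the component is zero otherwise. Add independent copies of one component to reach $d=p$. Every component satisfies $\mathbb P(|\xi_i|\ge u)\le2\exp(-u^\alpha)$, so Assumption 1 holds. We use the box problem of the indicator vectors of all $\kappa$-element sets $I$ of components.

*Choice of a constraint.* Given a large $t$, choose $l$ with
$$
\kappa h^l\le(1-\eta/3)t<\kappa h^{l+1}.
$$
Let $j_1,\ldots,j_\kappa$ be the first $\kappa$ base-$M$ digits of
$$
\frac{(1-\eta/3)t-\kappa h^l}{\kappa h^{l+1}}\in[0,1).
$$
Let $I$ consist of the components $(l\bmod2,\,r,\,j_r)$ for $r=1,\ldots,\kappa$. They all have absolute value $a_l$ with probability $e^{-\Sigma}$, where
$$
\Sigma=\kappa h^l+\kappa h^{l+1}\sum_{r=1}^\kappa j_rM^{-r}.
$$
Since $\kappa h^{l+1}M^{-\kappa}\le htM^{-\kappa}\le\eta t/3$, we have
$$
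(1-2\eta/3)t\le\Sigma\le(1-\eta/3)t<h^{l+2}. \tag{16}
$$

*Failure.* The event
$$
\Big|\sum_{i\in I}\xi_i\Big|>\big(\kappa-1+h^{-2/\alpha}\big)a_l
$$
requires that all components in $I$ have absolute value $a_l$, or that one has absolute value at least $a_{l+2}$. By (16), its probability is at most $(1+2\kappa)e^{-\Sigma}$. Since $N=O(e^{(1-\eta)t})$, with probability tending to one no sample falls in this event.

In that case, (7) and (15) give $\hat x_I>1/(\kappa a_l)$. Constraint $I$ is then violated whenever all its components equal $+a_l$. Hence
$$
V(\hat x)\ge2^{-\kappa}e^{-\Sigma}\ge2^{-\kappa}e^{-(1-\eta/3)t}>\varepsilon
$$
for large $t$. ∎

### Proof of Theorem 5

Let $N_1<\cdots<N_L<H$ be the indices counted by $F_H$. For $l>j$, the design $x_{N_l}$ satisfies the scaled two-sided constraints of the sample $\xi^{(N_j+1)}$. So Lemma 1 applies to these designs and samples, with $u=\max_{N\le H}\|\xi^{(N)}\|$.

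For $0<\alpha'<\alpha$ and large $N$, Assumption 1 gives
$$
\mathbb P\big(\|\xi^{(N)}\|\ge(2\log N)^{1/\alpha'}\big)\le N^{-2}.
$$
The first Borel–Cantelli lemma needs no independence. It yields $\log u\le(1/\alpha+o(1))\log\log H$ almost surely, which proves the upper bound.

In the instance of Theorem 2, let $H_j$ be the index of the first sample with label at least $j$. That label exceeds $j$ with probability $O(e^{\tau_j-\tau_{j+1}})$. Also,
$$
\mathbb P(H_j>e^{2\tau_j})\le\big(1-\mathbb P(J=j)\big)^{\lfloor e^{2\tau_j}\rfloor}.
$$
Both bounds are summable in $j$. Almost surely, for all large $j$, the sample with index $H_j$ thus has label exactly $j$, and $2\le H_j\le e^{2\tau_j}$. These indices are distinct, and each gives a violation by (9). Therefore
$$
F_H\ge\#\{j:2\varrho^{\alpha j}\le\log H\}-O(1)=\frac{\log\log H}{\alpha\log\varrho}-O(1).
$$
Since $\varrho<\sigma$, the claim follows. ∎

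### Proof of Proposition 1

Let $W\ge0$ satisfy $\mathbb P(W>w)=\exp(-w^{2\alpha})$. Take
$$
\xi=(W^2,-W),\qquad X=[0,1]\times\{1\},\qquad c(x)=-x_1,
$$
and let $A^{(1)}$ be the identity matrix. Assumption 1 holds, and the constraint reads $x_1W^2-W\le1$. The point $(0,1)$ is never violated, so the problem is feasible at every level.

Let $W_*$ be the largest of $N$ sampled values of $W$. Then $W_*^{2\alpha}$ is a maximum of $N$ independent standard exponential variables, so $W_*^{2\alpha}/\log N\to1$ almost surely.

Once $W_*\ge1$, the point $(1/W_*,1)$ is feasible for (SSP) for every $s$. Thus $\hat x_1\ge1/W_*$. For $W>W_*+1$,
$$
\hat x_1W^2-W\ge\frac{W(W-W_*)}{W_*}>1.
$$
Hence $V(\hat x)\ge\exp(-(W_*+1)^{2\alpha})=N^{-1-o(1)}$ almost surely. With $N=N_\gamma(\varepsilon)$, this lower bound equals $\varepsilon^{1/\gamma+o(1)}$, which exceeds $\varepsilon$ for all sufficiently small $\varepsilon$. ∎
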